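\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{lmodern}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Rmk}{Remark}[section]
\newtheorem{Cor}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\g}{\gamma}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Bc}{\mathcal{B}}

\title{\textsc{\Large The Critical Leakage of a System of Spiking Neurons on Scale-Free Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We study a network of excitatory neurons with integer membrane potentials. A neuron with positive potential spikes at a rate that is bounded above and away from zero. A spike resets the neuron and gives a bounded positive amount of potential to each neighbor, and each unit of potential leaks away at rate $\g$. We locate the phase transition on scale-free networks with degree exponent $\tau>3$. Let
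\[
\Gamma(n)=\exp\left(\frac{(\log\log n)^2}{2\log(\tau-2)}\right).
\]
On the power-law Chung--Lu graph with $n$ neurons and minimal vertex weight larger than $1$, started with all potentials equal to $1$, with high probability the activity ends by time $1$ if $\g\geq\Gamma(n)^{1+\eps}$, and lasts for time $\exp(n^{1-\eps})$ if $\g\leq\Gamma(n)^{1-\eps}$. On a supercritical Galton--Watson tree with offspring tail of order $x^{-(\tau-2)}$, the activity survives locally for every $\g$, and we find the double-logarithmic asymptotics of the survival probability. If the offspring numbers are capped at $K$, the local and global critical values are both $\Gamma(K)^{1+o(1)}$. The result for finite graphs also holds for the threshold-one contact process, whose threshold had been predicted to stay of order one.
\end{abstract}

\noindent{\bf AMS 2020 Mathematics Subject Classification.} 60K35, 05C80, 92B20

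\medskip
\noindent{\bf Key words and phrases:} spiking neurons, phase transition, scale-free networks, Galton--Watson trees, threshold contact process

\section{Introduction}\label{SEC1}

This article concerns the following Markov model of neural activity. Neurons sit at the vertices of a graph, and each of them holds a non-negative integer membrane potential. A neuron with positive potential is called {\it active}. Active neurons spike at a rate of order $1$. A spike sets the potential of the neuron to $0$ and raises the potential of all its neighbors. In addition, every unit of potential is lost at rate $\g$, the {\it leakage parameter}. We want to know how much leakage a given network can bear before its activity collapses.

Models of this kind go back to Galves and L\"ocherbach~\cite{GL}. Ferrari et al.~\cite{FGGL} proved that a version with leakage has a phase transition on $\Z$; see~\cite{Andre} for its metastability and~\cite{RNA} for simulations with other graphs and spiking rates. The version described above is due to Nascimento~\cite{N}, who studied it on the homogeneous tree of degree $d$. For unit synaptic weights, that paper shows that the critical values for local and global survival satisfy $\g_l\leq 2\sqrt{d-1}-1$ and $d-2\leq\g_g\leq d-1$. Hence there are two phase transitions when $d\geq6$.

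Trees were chosen in~\cite{N} as a local picture of sparse random networks. The degrees in such networks are unbounded, however, and the upper bounds of~\cite{N} grow like a power of the largest degree. This leaves open what highly connected neurons, or {\it hubs}, do to the transition. The question is most pressing for scale-free networks, in which the proportion of vertices of degree $k$ decays like $k^{-\tau}$.

For the contact process the role of hubs is well understood. A star holds the infection for a time exponential in its size. As a result, the infection survives on scale-free graphs at every fixed rate~\cite{CD}, and even at rates that are a negative power of the size of the graph~\cite{HD}. Its metastable density is a power of the rate, up to logarithms~\cite{MVY}. A neuron is different, because its spiking rate stays bounded however many neighbors excite it, and this makes stars poor reservoirs. The same is true of the spiking dynamics without reset and of its dual, the threshold-one contact process. For these two processes, Cota, Mata and Ferreira~\cite{CMF} predicted that the threshold on uncorrelated scale-free graphs with $\tau>3$ stays of order one, and they supported this by simulations on configuration models. A similar prediction for the SIRS epidemic was recently disproved by He, Dhara and Mukherjee~\cite{HDM}, who showed that a star of stars is a good reservoir; see also~\cite{LN} and the work of Chatterjee, Sivakoff and Wascher cited there. These are survival results at fixed rates. To our knowledge, the location of the threshold has not been found for any of these processes.

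Our purpose is to find it for spiking neurons with bounded spiking rates and bounded positive weights, when $\tau>3$. Put $\al=\tau-2$. On a scale-free Chung--Lu graph with $n$ neurons (and minimal vertex weight larger than $1$), we show that the critical leakage is
\[
\exp\left((1+o(1))\frac{(\log\log n)^2}{2\log\al}\right).
\]
It grows faster than every power of $\log n$ and more slowly than every power of $n$. The same scale governs the survival probability on power-law Galton--Watson trees, and both critical values when the degrees of such trees are capped.

Let us explain where this scale comes from, ignoring logarithmic factors. When a hub of degree $e^x$ spikes, its neighbors send back an {\it echo} that keeps it active for a time about $x/\g$. A hub of degree somewhat larger than $e^{\al x}$ has many neighbors of degree $e^x$. Some of them will happen to ride their own echo about $x$ times in a row, so the echo of the larger hub is about $x$ times longer. Nesting hubs of degrees $\exp(\al^j)$, $j\leq h$, therefore gives an echo of length about $\al^{1+2+\dots+h}/\g$. The graph has room for $h\approx\log\log n/\log\al$ levels, and the top hub sustains itself once its echo outlasts the waiting time for its next spike. Our lower bounds thus extend the two-level stars of~\cite{HDM} to a hierarchy of diverging depth. Our upper bounds show that nothing else in the network does substantially better.

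Section~\ref{SEC2} defines the model and states the results. The upper bounds are proved in Section~\ref{SEC3}. The lower bounds are proved in Section~\ref{SEC4}, which ends with an application to the model of~\cite{FGGL} and to the threshold-one contact process. Two lemmas on the geometry of the networks are left to the appendix.

\section{Model Definition and Main Results}\label{SEC2}

The model has four ingredients:
\begin{enumerate}[wide,label={(\roman*)}]
\item A locally finite graph $G=(V,E)$. We write $i\sim j$ for neighbors.
\item Integer synaptic weights with $1\leq w_{i\to j}\leq W$ for all $i\sim j$, where $W$ is fixed.
\item A spiking rate $\phi:\Z_+\to[0,1]$ with $\phi(0)=0$ and $\phi(k)\geq\phi_*>0$ for all $k\geq1$.
\item A leakage parameter $\g\geq0$.
\end{enumerate}
The process $\xi_t$ lives on the configurations in $\Z_+^V$ with finite sum, and has generator
\begin{align}\label{gen}
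Lf(\xi)=\sum_{i\in V}\phi(\xi(i))\left(f(\Delta_i^*\xi)-f(\xi)\right)+\g\sum_{i\in V}\xi(i)\left(f(\Delta_i^\dagger\xi)-f(\xi)\right).
\end{align}
Here $\Delta_i^*$ sets $\xi(i)$ to $0$ and adds $w_{i\to j}$ to $\xi(j)$ for each $j\sim i$, while $\Delta_i^\dagger$ lowers $\xi(i)$ by $1$. The choice $\phi(k)=\1\{k\geq1\}$ gives the dynamics of~\cite{N}. For other choices the process need not be monotone.

We use the following graphical representation. Each neuron $i$ has a Poisson process of rate $1$, whose points we call {\it rings}. Each ring has an independent uniform mark in $[0,1]$, and it is a spike if the mark is at most $\phi(\xi_{t-}(i))$. Each neuron also has Poisson processes $N^\dagger_{i,k}$, $k\geq1$, of rate $\g$. At a point of $N^\dagger_{i,k}$ its potential drops by $1$, provided that it is at least $k$.

Fix $\al>1$, and set
\begin{align}\label{scale}
\Gamma(x)=\exp\left(\frac{(\log\log x)^2}{2\log\al}\right),\qquad s(\g)=\sqrt{2\log\al\,\log\g}.
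\end{align}
Thus $s(\Gamma(x)^c)=\sqrt c\,\log\log x$ for $c>0$ and $x>e$.

Our finite network is the Chung--Lu graph~\cite{CL}. Fix $\kappa>1$, and let $G_n$ be the graph on $\{1,\dots,n\}$ in which each pair $\{i,j\}$ is joined independently with probability $\min(1,a_ia_j/n)$, where
\[
a_i=\kappa\,(n/i)^{1/(\al+1)}.
\]
Its degrees follow a power law with exponent $\tau=\al+2>3$. On a random network, the synaptic weights may be any function of the network, and $\p$ denotes the joint law of the network and the process.

\begin{Thm}\label{Thm1}
Start the process on $G_n$ with all potentials equal to $1$ and leakage parameter $\g_n$. Let $\sigma$ be the first time at which no neuron is active. For every $\eps\in(0,1)$, as $n\to\infty$:
\begin{enumerate}[label={\rm(\roman*)}]
\item if $\g_n\geq\Gamma(n)^{1+\eps}$, then $\p(\sigma\leq1)\to1$;
\item if $\g_n\leq\Gamma(n)^{1-\eps}$, then $\p\left(\sigma\geq\exp(n^{1-\eps})\right)\to1$.
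\end{enumerate}
\end{Thm}

Our infinite network is a Galton--Watson tree $\T$ with root $o$, whose offspring variable $D$ satisfies
\begin{align}\label{tail}
\mu:=\E D>1,\qquad c_1x^{-\al}\leq\p(D\geq x)\leq c_2x^{-\al}\quad\text{for all }x\geq1,
\end{align}
for some $c_1,c_2>0$. On trees, the process starts with one unit of potential at $o$ and none elsewhere. A neuron in generation $r$ can spike by time $t$ only if the neurons on its ancestral line ring in order, which has probability at most $t^r/r!$. Since $\mu<\infty$, the process is well defined.

Let $\Theta_g(\g)$ be the probability that some neuron is active at every time, and let $\Theta_l(\g)\leq\Theta_g(\g)$ be the probability that $o$ is active at arbitrarily large times. The critical values for global and local survival are $\g_g=\sup\{\g:\Theta_g(\g)>0\}$ and $\g_l=\sup\{\g:\Theta_l(\g)>0\}$.

\begin{Thm}\label{Thm2}
Assume~\eqref{tail}. On $\T$ we have $\Theta_l(\g)>0$ for every $\g\geq0$. Moreover, as $\g\to\infty$,
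\[
\log\log\frac1{\Theta_l(\g)}\sim\log\log\frac1{\Theta_g(\g)}\sim\sqrt{2\log\al\,\log\g}.
\]
\end{Thm}

A phase transition reappears when the degrees are bounded. Let $\T^K\subset\T$ be the Galton--Watson tree with offspring variable $\min(D,K)$.

\begin{Thm}\label{Thm3}
Assume~\eqref{tail} and let $\eps\in(0,1)$. For all large $K$, on $\T^K$ we have $\Theta_l(\g)>0$ for every $\g\leq\Gamma(K)^{1-\eps}$, and $\Theta_g(\g)=0$ for every $\g\geq\Gamma(K)^{1+\eps}$. In particular,
\[
\log\g_l\sim\log\g_g\sim\frac{(\log\log K)^2}{2\log\al}\qquad\text{as }K\to\infty.
\]
\end{Thm}

So the two critical values agree on the logarithmic scale, whereas on homogeneous trees $\g_l$ is at most of order $\sqrt{\g_g}$. We do not decide whether $\g_l<\g_g$ on $\T^K$.

The upper bounds are proved by adding the neurons to the network in layers of increasing degree, and following the rate at which the activity decays. This is enough for Theorems~\ref{Thm1} and~\ref{Thm2}. The tree $\T^K$ contains arbitrarily atypical regions, so Theorem~\ref{Thm3} also needs a recursion over subtrees, in the spirit of Bhamidi et al.~\cite{BNNS}. The lower bounds come from a comparison with oriented site percolation on nested stars. Throughout, $c$ and $C$ are positive constants that may change from line to line and depend only on $\al$, $\kappa$, $W$, $\phi_*$ and the law of $D$.

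\section{Upper Bounds --- Proofs of Extinction}\label{SEC3}

Let $\bar\xi_t$ be the process with $\phi(k)=\1\{k\geq1\}$, with all weights equal to $W$, and in which a spike does not reset the spiking neuron. The graphical representation gives $\xi_t\leq\bar\xi_t$, so it suffices to study $\bar\xi_t$.

It is convenient to build $\bar\xi_t$ in another way. To each ring $(u,t)$ and each $v\sim u$, attach $W$ {\it units} addressed to $v$. They are born at time $t$ and have independent exponential lifetimes of rate $\g$. In a rooted tree, each ring of the root also carries $W$ units addressed to a fictitious parent, which never rings. A {\it chain} is a finite sequence of rings, each of which occurs while a unit addressed to its neuron by the previous ring is alive. The {\it cluster} of a ring is the set of rings that can be reached from it by chains, itself included. The {\it duration} of the cluster is the time from the first ring until all units attached to the cluster have died. The initial units of potential also have exponential lifetimes. The spikes of $\bar\xi_t$ then form the union of the clusters of those rings that find an initial unit alive at their neuron.

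Let $G$ be a fixed finite graph. For $U\subset V$, $u,v\in V$ and $t>0$, let $f^U(u,v;t)$ be the probability that, after rings are added at $(u,0)$ and $(v,t)$, they are joined by a chain whose intermediate rings all lie at neurons of $U$. For $0\leq\theta\leq\g/2$, put
\[
F^U_\theta(u,v)=\int_0^\infty e^{\theta t}f^U(u,v;t)\,dt.
\]
By the Mecke formula~\cite[Chapter 4]{LP}, this is the expected sum of $e^{\theta t}$ over the rings $(v,t)$, $t>0$, reached by such a chain. We use three facts.
\begin{itemize}
\item We have $f^U\leq1$. This is where the bounded spiking rate enters.
\item A single step across an edge contributes at most $W/(\g-\theta)\leq\beta/2$, where $\beta=4W/\g$.
\item If a chain is cut at some of its rings, then each piece depends only on the units of its first ring and on the rings and units born strictly inside its time interval. The pieces are therefore independent. By the Mecke formula, summing over the cut points bounds the contribution of such chains by the product of the contributions of the pieces.
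\end{itemize}
Below, a {\it path} is a self-avoiding walk, and $|\omega|$ is the number of edges of the path $\omega$.

\begin{Lem}\label{Lem1}
Suppose that $F^U_\theta(z,z)\leq1$ for all $z\in U$. Then, for all $u\neq v$,
\[
F^U_\theta(u,v)\leq2\sum_\omega\beta^{|\omega|},
\]
where the sum runs over the paths from $u$ to $v$ with interior vertices in $U$.
\end{Lem}

\begin{proof}
Given a chain, put $\omega_0=u$. As long as $\omega_i\neq v$, let $\omega_{i+1}$ be the neuron visited just after the last ring of the chain at $\omega_i$. This defines a path $\omega$ of the stated kind. It cuts the chain into $|\omega|$ single steps and $|\omega|+1$ loops, one at each $\omega_i$. A loop may be empty, and it must be empty if $\omega_i\notin U$. So each loop contributes at most $2$, and each step at most $\beta/2$.
\end{proof}

For a large real number $N$, put
\[
J=\lceil\log\log N/\log\al\rceil,\qquad\Lambda=(\log N)^3.
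\]
We call a finite graph {\it $N$-layered} if its vertices can be split into (possibly empty) sets $V_1,\dots,V_J$ such that, with $U_j=V_1\cup\dots\cup V_j$, the following hold for every $j$:
\begin{enumerate}[label={(L\arabic*)}]
\item every vertex of $V_j$ has degree at most $\Lambda\exp(\al^j)$;
\item for every $u\in U_j$ and $r\geq1$, at most $\Lambda^r$ paths of length $r$ start at $u$, stay in $U_j$ and end in $V_j$.
\end{enumerate}
The next proposition is the main step.

\begin{Pro}\label{Prop1}
Fix $\eps>0$ and let $N$ be large. Suppose that $G$ is $N$-layered and $\g\geq\Gamma(N)^{1+\eps}$, and put $\theta=(\log N)^6$. Then the cluster $\mathcal C$ of a ring added at $(u,0)$ satisfies, for every $v\in V$,
\begin{align}\label{green}
\E\sum_{t:(v,t)\in\mathcal C}e^{\theta t}\leq2\sum_{\omega:u\to v}\beta^{|\omega|}.
\end{align}
Moreover, if $\chi(u)$ is the sum of $\beta^{|\omega|}$ over all paths starting at $u$, then
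\begin{align}\label{dur}
\p(\mathcal C\text{ has duration}>t)\leq2W|V|\,\chi(u)\,e^{-\theta t}.
\end{align}
\end{Pro}

\begin{proof}
Put $x_j=\al^j+\log\Lambda$, $\theta_0=\g/2$ and $\theta_j=\theta_{j-1}/(x_j+4)$. Since
\[
\prod_{j=1}^J(x_j+4)\leq\al^{J(J+1)/2}(5+\log\Lambda)^J=\Gamma(N)^{1+o(1)},
\]
we have $\theta_J\geq\theta\geq20$ for large $N$. Also $\eta:=2\sum_{r\geq1}(\beta\Lambda)^r\leq1/(10J)$. We prove by induction on $j$ that
\begin{align}\label{ind}
F^{U_j}_{\theta_j}(z,z)\leq\frac12+\frac j{2J}\qquad\text{for all }z\in U_j.
\end{align}
For $j=0$ there is nothing to prove, as $U_0=\varnothing$. Assume~\eqref{ind} for $j-1$, and write $U=U_{j-1}$. By Lemma~\ref{Lem1} and (L2), for every $u\in U_j$,
\begin{align}\label{cross}
\sum_{v\in V_j\setminus\{u\}}F^U_{\theta_{j-1}}(u,v)\leq\eta,\qquad\sum_{v\in V_j\setminus\{u\}}F^U_{\theta_{j-1}}(v,u)\leq\eta.
\end{align}
The second bound is obtained by reversing the paths. Both remain true with the smaller $\theta_j$ in place of $\theta_{j-1}$.

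Let $v\in V_j$. Cutting after the first step, and using~\eqref{cross} and (L1), we get $F^U_{\theta_{j-1}}(v,v)\leq\deg(v)\leq e^{x_j}$. We use this bound only for times after $1/\theta_j$. Before that time we use $f^U\leq1$. This gives
\begin{align}\label{echo}
\begin{aligned}
F^U_{\theta_j}(v,v)&\leq\int_0^{1/\theta_j}e^{\theta_jt}\,dt+e^{-(\theta_{j-1}-\theta_j)/\theta_j}F^U_{\theta_{j-1}}(v,v)\\
&\leq\frac2{\theta_j}+e^{-3}\leq\frac3{20}.
\end{aligned}
\end{align}
By~\eqref{cross} and~\eqref{echo}, the matrix $Q=(F^U_{\theta_j}(v,v'))_{v,v'\in V_j}$ has row sums at most $1/4$.

Now take a chain from $z$ to $z$ inside $U_j$, and cut it at all its rings in $V_j$. For $z\in V_j$, this gives $F^{U_j}_{\theta_j}(z,z)\leq\sum_{k\geq1}Q^k(z,z)\leq1/3$. For $z\in U$, it gives
\begin{align*}
F^{U_j}_{\theta_j}(z,z)&\leq F^U_{\theta_j}(z,z)+\sum_{v,v'\in V_j}\sum_{k\geq0}F^U_{\theta_j}(z,v)\,Q^k(v,v')\,F^U_{\theta_j}(v',z)\\
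&\leq F^U_{\theta_{j-1}}(z,z)+\tfrac43\eta^2.
\end{align*}
This proves~\eqref{ind}.

Taking $j=J$, we get $F^V_\theta(z,z)\leq1$ for all $z$. This is~\eqref{green} for $v=u$, and Lemma~\ref{Lem1} gives it for $v\neq u$. Finally, a ring $(v,t')$ carries at most $W|V|$ units. Each of them dies after time $t$ with probability at most $e^{-\theta(t-t')}$, independently of whether the ring belongs to $\mathcal C$. So~\eqref{dur} follows by summing~\eqref{green} over $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm1}(i)]
By Lemma~\ref{LemA1}, $G_n$ is $n$-layered with probability tending to $1$. Since $\al>1$, there is a constant $\nu\geq1$ with $\sum_ia_i^2\leq\nu n$. The expected number of paths of length $r\geq1$ in $G_n$ is thus at most $\nu^{r-1}(\sum_ia_i)^2/n\leq n\nu^r$. Hence $\E\sum_u\chi(u)\leq2n$ for large $n$.

If $\sigma>1$, then either an initial unit lives beyond time $1/2$, or some ring in $[0,1/2]$ has a cluster of duration greater than $1/2$. By~\eqref{dur} and the Mecke formula,
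\[
\p(\sigma>1)\leq o(1)+ne^{-\g_n/2}+2Wn^2e^{-(\log n)^6/2}\to0.\qedhere
\]
\end{proof}

We turn to trees. A subscript $d$ will denote the restriction of a tree to generations $0,\dots,d$.

\begin{Pro}\label{Prop2}
Assume~\eqref{tail} and fix $\eps>0$. If $N$ is large and $\g\geq\Gamma(N)^{1+\eps}$, then the cluster in $\T$ of a ring added at the root has duration greater than $(\log N)^{-4}$ with probability at most $N^{-1/3}$.
\end{Pro}

\begin{proof}
Let $d=\lfloor\log N/(2\log\mu)\rfloor$. By Lemma~\ref{LemA2}, outside an event of probability $CN^{-1/2}$, the tree $\T_d$ is $N$-layered and has at most $N$ vertices. Fix such a tree. By~\eqref{green}, the cluster in $\T_d$ reaches generation $d$ with probability at most $2N\beta^d=o(1/N)$. If it does not, it coincides with the cluster in $\T$. Since $\chi(o)\leq N$, inequality~\eqref{dur} bounds the probability that it lasts longer than $(\log N)^{-4}$ by $2WN^2e^{-(\log N)^2}$.
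\end{proof}

\begin{proof}[Proof of the upper bound on $\Theta_g$ in Theorem~\ref{Thm2}]
Given a large $\g$, define $N$ by $\Gamma(N)^{1+\eps}=\g$. The root rings on average $1/\g\leq1$ times during the life of the initial unit. Survival requires one of these rings to have a cluster of infinite duration. So $\Theta_g(\g)\leq N^{-1/3}$, that is,
\[
\log\log\frac1{\Theta_g(\g)}\geq\frac{s(\g)}{\sqrt{1+\eps}}-\log3.\qedhere
\]
\end{proof}

For Theorem~\ref{Thm3}, we must turn a small survival probability into a vanishing one. Following an idea of~\cite{BNNS}, we stimulate the root forever and read off lifetimes from the stationary state.

Let $T$ be a finite rooted tree. Extend the rings to the whole time axis, and let the root ring at rate $\rho\geq1$. Say that $T$ is {\it busy} at a given time if some unit attached to the cluster of some ring of the root is alive, and {\it idle} otherwise. A fixed time is idle with some probability $\pi>0$, and the process starts afresh at idle times. So the idle and busy periods form a stationary alternating renewal process, in which idle periods are exponential with rate $\rho$. If $S^\rho$ is the length of a busy period, then
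\begin{align}\label{kac}
\p(T\text{ is busy throughout }[0,u])=\pi\rho\,\E(S^\rho-u)_+.
\end{align}
Adding rings can only lengthen a busy period, so $S^\rho$ dominates $S:=S^1$. For the fixed tree $T$, put $\psi_T(u)=\E(S-u)_+$. Call a time interval {\it free} if no unit attached to a ring of the root is alive during it.

\begin{Lem}\label{Lem2}
Suppose that the root of $T$ has $k$ children, with subtrees $T^1,\dots,T^k$, and put $\ell=(1+\log(W(k+1)))/\g$. Let $\rho\geq1$ and $0\leq t\leq u$. Let $\delta$ be the probability, when the root rings at rate $\rho$, that $[0,u]$ contains no free interval of length $t$. Then
\[
\rho\,\psi_T(u)\leq e^{\rho(t+\ell)}\left(\prod_{i=1}^k\left(1+\psi_{T^i}(t)\right)-1+\delta\right).
\]
\end{Lem}

\begin{proof}
Define the busy and idle times of each $T^i$ from its own rings, its root ringing at rate $1$. These processes are independent of one another and of the rings and units of the root of $T$. Let $q_i$ be the probability that $T^i$ is idle at some time in $[0,t]$. It is at least the probability that $T^i$ is idle at time $0$. So~\eqref{kac} gives $1-q_i\leq q_i\psi_{T^i}(t)$, that is, $1/q_i\leq1+\psi_{T^i}(t)$.

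Suppose that $[x-t,x]$ is free and contains an idle time of every $T^i$. We claim that $T$ is idle at time $x$. Otherwise, some chain from the root ends at a ring with a unit alive at time $x$. Keep only the part of the chain that begins with its last ring at the root. All units of that ring die before time $x-t$. The chain must therefore move to some child $i$ before time $x-t$, and then it keeps $T^i$ busy throughout $[x-t,x]$. This is a contradiction.

The longest lifetime attached to a ring of the root has mean at most $\ell$. A given interval of length $t$ is thus free with probability at least $e^{-\rho(t+\ell)}$, and the claim gives $\pi\geq e^{-\rho(t+\ell)}\prod_iq_i$. Next, apply the claim to the first free interval of length $t$ in $[0,u]$, whose position is independent of the subtrees. It shows that the left side of~\eqref{kac} is at most $1-(1-\delta)\prod_iq_i$. Dividing by $\pi$ proves the lemma.
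\end{proof}

\begin{proof}[Proof of extinction in Theorem~\ref{Thm3}]
Let $K$ be large and $\g\geq\Gamma(K)^{1+\eps}$. Put $t=(\log K)^{-2}$, $\rho=1/t$ and $u=1$. We work on $\T^K_d$, and all estimates are uniform in $d$.

First, averaging over the tree,
\begin{align}\label{short}
\p(S>t)\leq\frac1{2K}.
\end{align}
Indeed, if $S>t$, then the clusters of the rings of the root in $[0,t]$ cover this interval. So either the root rings at least $\log K$ times in $(0,t]$, or one of these clusters lasts at least $t/(1+\log K)$. The first event has probability at most $t^{\log K}$. The second has probability at most $2K^{-2}$, by Proposition~\ref{Prop2} with $N=K^6$ and $\eps/2$ in place of $\eps$, because $\T^K_d\subset\T$. This proves~\eqref{short}.

Next, in Lemma~\ref{Lem2} we have $k\leq K$, so $\ell\leq t$. Suppose that no unit attached to the root with lifetime greater than $t$ is alive during $[0,1]$. Then any subinterval of length $2t$ without a ring of the root has a free second half. Hence
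\[
\delta\leq3\rho W(K+1)e^{-\g t}+(1-e^{-2})^{\lfloor1/(2t)\rfloor}\leq1/K.
\]

Let $\psi_d=\E\,\psi_{\T^K_d}(t)$ and $\psi_{-1}=0$, and suppose that $\psi_{d-1}\leq1/K$. Then $(1+\psi_{d-1})^k-1\leq2k\psi_{d-1}$ for all $k\leq K$. Also $(S-t)_+\leq\1\{S>t\}+(S-1)_+$. Since the subtrees of the root are independent, Lemma~\ref{Lem2} and~\eqref{short} give
\[
\psi_d\leq\frac1{2K}+e^2t\left(2\mu\psi_{d-1}+\frac1K\right)\leq\frac1K.
\]
By induction, $\E S\leq t+1/K$ for every $d$. The cluster of a single ring of the root lasts no longer than $S$. By monotone convergence, its duration in $\T^K$ is almost surely finite. Therefore $\Theta_g(\g)=0$.
\end{proof}

\begin{Rmk}
Lemma~\ref{Lem2} also shows that $\g_g<\infty$ on every Galton--Watson tree whose offspring variable has an exponential moment. This includes the Poisson trees, which are the local limits of Erd\H{o}s--R\'enyi graphs. Indeed, let $b>0$ be such that $M=\E[(D+1)e^{bD}]$ is finite, and let $\g\geq\max(1,eWM/b)$. Take $t=u=0$ and $\rho=\g$ in the lemma. Induction on the depth then gives $\E S\leq b$.
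\end{Rmk}

\section{Lower Bounds --- Proofs of Survival}\label{SEC4}

In this section $\g$ is large and $s=s(\g)$. All conclusions also hold for every smaller leakage parameter: in that case, we add dummy points to each $N^\dagger_{v,1}$ to bring its rate up to $\g$.

Divide time into slots $I_k=(k/\g,(k+1)/\g]$, $k\geq0$. For $k\geq1$, call the site $(v,k)$ {\it open} if
\begin{itemize}
\item $N^\dagger_{v,1}$ has no point in $I_{k-1}\cup I_k$, and $v$ does not ring in $I_{k-1}$;
\item $v$ rings in $I_k$, and the first such ring has mark at most $\phi_*$.
\end{itemize}
This event has probability
\[
p=\phi_*e^{-2}e^{-1/\g}(1-e^{-1/\g})\geq c/\g.
\]
The sites in any family are independent, as long as the family contains no pair $(v,k)$, $(v,k+1)$. An active neuron $v$ stays active at least until its next ring or the next point of $N^\dagger_{v,1}$. Hence, if $(v,k)$ is open and $v$ is active at some time in $I_{k-1}$, then $v$ spikes in $I_k$.

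A {\it link} from $(u,k)$ to $(v,k')$ is a walk $u=v_k,v_{k+1},\dots,v_{k'}=v$ such that $(v_i,i)$ is open for $k<i<k'$. If $u$ spikes in $I_k$, such a link exists and $(v,k')$ is open, then $v$ spikes in $I_{k'}$. This is so whatever happens in the rest of the network.

For $j\geq1$, define
\[
n_j=\lceil\al^j\rceil,\qquad M_j=\lceil\g(2/p)^{n_j+1}\rceil,\qquad L_j=n_jL_{j-1}+1,
\]
with $L_0=0$. Let $H_0$ be a single vertex, and let $H_j$ consist of a root joined to the roots of $M_j$ disjoint copies of $H_{j-1}$. The following lemma says that the echo of $H_j$ lasts for $2L_j$ slots.

\begin{Lem}\label{Lem3}
Let $v$ be the root of $H_j$, and let $k\geq0$ and $1\leq l\leq L_j$. With probability at least $1-e^{-\g}$, there is a link from $(v,k)$ to $(v,k+2l)$ whose intermediate vertices lie in $H_j\setminus\{v\}$.
\end{Lem}

\begin{proof}
We use induction on $j$, the case $j=0$ being empty. Write $l-1$ as a sum of at most $n_j$ positive integers, each at most $L_{j-1}$; the sum is empty if $l=1$. This divides $[k+1,k+2l-1]$ into at most $n_j$ intervals of even length at most $2L_{j-1}$, with at most $n_j+1$ division points.

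A child $i$ of $v$ provides a link if its sites at all the division points are open, and consecutive ones are linked through descendants of $i$. These events are independent. Indeed, they involve distinct sites, and all the sites involved at any one vertex have the same parity. So each child succeeds with probability at least $(p/2)^{n_j+1}$. Different children are independent, and all $M_j$ of them fail with probability at most $e^{-\g}$.
\end{proof}

Put $h=\lceil s/\log\al\rceil+3$. A {\it trap} is a rooted subgraph of the network isomorphic to $H_h$. By~\eqref{scale},
\begin{align}\label{long}
L_h\geq n_2\cdots n_h\geq\al^{h^2/2}\geq\g e^{3s}.
\end{align}
We shall find the root of a copy of $H_j$ among the vertices of degree about $b_j$, where $b_0=1$ and $b_j=\g M_jb_{j-1}^\al$. We have
\begin{align}\label{cost}
\log b_h=\sum_{j=1}^h\al^{h-j}\log(\g M_j)\leq Ch\al^h\log\g\leq Cs^3e^s.
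\end{align}

Next, let $R=e^{2s}$ and $B=\lceil\exp(e^{5s/2})\rceil$, and group the slots into blocks $\Bc_m=\{mB+1,\dots,(m+1)B\}$, $m\geq0$. We need three definitions.
\begin{itemize}
\item A neuron $v$ is {\it $m$-lit} if it spikes in $I_k$ for some $k\in\Bc_m$ with $(v,k)$ open.
\item A trap with root $v$ is {\it $m$-steady} if any two open sites $(v,k)$ and $(v,k')$, with $k<k'$ in $\Bc_m\cup\Bc_{m+1}$ and $k'-k$ even, are linked inside the trap.
\item A path $\omega_0,\dots,\omega_r$ is {\it $m$-conducting} if, for each parity, there is a $k$ of that parity such that $k,k+r\in\Bc_{m+1}$ and all the sites $(\omega_i,k+i)$ are open.
\end{itemize}
They give the following propagation rule at once.
\begin{enumerate}[label={(P)}]
\item If the root of an $m$-steady trap is $m$-lit, then every $m$-conducting path from that root ends at an $(m+1)$-lit neuron.
\end{enumerate}

\begin{Lem}\label{Lem4}
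For large $\g$, a trap fails to be $m$-steady with probability at most $e^{-R}$. A path of length at most $R$ fails to be $m$-conducting with probability at most $e^{-\sqrt B}$.
\end{Lem}

\begin{proof}
A trap with root $v$ is $m$-steady provided that two things hold. First, for every $k\in\Bc_m\cup\Bc_{m+1}$, one of the sites $(v,k+2),\dots,(v,k+2L_h)$ is open. Second, all pairs $(v,k)$, $(v,k+2l)$ in these blocks with $l\leq L_h$ are linked inside the trap. By Lemma~\ref{Lem3}, the failure probability is at most $4B^2(e^{-pL_h}+e^{-\g})$. This is at most $e^{-R}$, because $pL_h\geq ce^{3s}$ by~\eqref{long}, and $\g\geq e^{3s}$.

For a path, each parity offers at least $B/3$ independent choices of $k$. The failure probability is thus at most $2\exp(-p^{R+1}B/3)$. It remains to note that $(R+1)\log(1/p)\leq Cs^2e^{2s}=o(\log B)$.
\end{proof}

We now let many traps relight one another, as is done with stars in~\cite{CD} and with two-level stars in~\cite{HDM}.

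\begin{proof}[Proof of Theorem~\ref{Thm1}(ii)]
We may assume that $\eps<1/2$, and we take $\g=\Gamma(n)^{1-\eps}$. Then $e^s=(\log n)^{\sqrt{1-\eps}}$. Hence $b_h=n^{o(1)}$ by~\eqref{cost}, both $R$ and $\g$ are much larger than $\log n$, and $\sqrt B\geq n$.

We first find $N=\lceil n^{1-\eps/2}\rceil$ disjoint traps. The sets
\[
A_j=\{i:\kappa b_j\leq a_i<2\kappa b_j\},\qquad0\leq j\leq h,
\]
are disjoint, and $\frac12nb_j^{-\al-1}\leq|A_j|\leq nb_j^{-\al-1}$. Choose $N$ roots in $A_h$. For $j=h,\dots,1$, let each chosen vertex of $A_j$ in turn choose $M_j$ unused neighbors in $A_{j-1}$. At most $NM_1\cdots M_h\leq Nb_h\leq|A_{j-1}|/2$ vertices of $A_{j-1}$ are ever used, and each step examines new edges. So the number of available neighbors is a sum of independent Bernoulli variables, with mean at least
\[
\frac{b_jb_{j-1}}n\cdot\frac{nb_{j-1}^{-\al-1}}4=\frac{\g M_j}4.
\]
By the Chernoff bound, a step fails with probability at most $e^{-c\g}=o(1/n)$. So the construction succeeds with probability tending to $1$.

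Next we bound the distances between the roots. The graph induced on the $n'=n-o(n)$ vertices outside $A_h$ dominates an Erd\H{o}s--R\'enyi graph with edge probability $\kappa/n'$. As $\kappa>1$, with probability tending to $1$ the latter has a component with at least $cn$ vertices and diameter at most $C\log n$~\cite{RW}. A vertex of $A_h$ has no neighbor in this component with probability at most $e^{-cb_h}=o(1/n)$. So, with probability tending to $1$, any two roots are joined by a path of length at most $R$.

Fix a graph with these two properties, and fix such a path for each ordered pair of roots, equal or not. Independently for each trap, with probability at least $p-e^{-R}\geq p/2$, the trap is $0$-steady and its root $v$ has $(v,1)$ open. In that case $v$ is $0$-lit. Since $Np\to\infty$, this happens for some trap with probability tending to $1$. For each $m$, the probability that no trap is $m$-steady, or that one of the fixed paths is not $m$-conducting, is at most $e^{-RN}+n^2e^{-n}$. By a union bound and (P), with probability tending to $1$ some root is $m$-lit for every $m\leq\exp(n^{1-\eps})+1$. Each block lasts for a time $B/\g\geq1$, and the claim follows.
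\end{proof}

On trees, we arrange the traps along a line. We write $\T^\infty=\T$.

\begin{Pro}\label{Prop3}
Assume~\eqref{tail}. If $\g$ is large and $b_h\leq K\leq\infty$, then on $\T^K$ we have $\Theta_l(\g')\geq\exp(-Cs^3e^s)$ for every $\g'\leq\g$.
\end{Pro}

\begin{proof}
Let $y_j$ be the probability that $\T^K$ contains a copy of $H_j$ rooted at $o$. We claim that $y_j\geq\frac12c_1b_j^{-\al}$ for $j\leq h$. This holds for $j=0$, since $c_1\leq1$. Assume it for $j-1$. With probability at least $c_1b_j^{-\al}$, the root has at least $b_j$ children. The number of children that carry a copy of $H_{j-1}$ then dominates a binomial variable with mean at least $\frac12c_1\g M_j$. This variable is at least $M_j$ with probability at least $1/2$, which proves the claim.

Order the children of each vertex. Call a vertex {\it equipped} if it has at least two children and its first child is the root of a trap made of descendants of that child. By the claim and~\eqref{cost}, this has probability $y\geq\exp(-Cs^3e^s)$. Put $r=\lfloor R\rfloor-3$. The {\it successors} of an equipped vertex are the equipped vertices $r$ generations below its second child. Iterating this relation gives a Galton--Watson process.

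Fix $K_0$ with $\E\min(D,K_0)>1$. Comparison with $\T^{K_0}$ shows that generation $r$ of $\T^K$ has at least $e^{cr}$ vertices with probability at least $c$. Since $ye^{cr}\to\infty$, for large $\g$ the process of successors dominates a fixed supercritical Galton--Watson process. Hence, with probability at least $cy$, the root is equipped and has two successors with infinite lines of descent. These two lines give disjoint traps with roots $v_i$, $i\in\Z$, where $v_0$ is the first child of $o$. The path from $v_i$ to $v_{i+1}$ has length $r+3\leq R$. It meets no other trap of the family, and of the other such paths it meets only the two adjacent ones.

Fix such a tree. For $m\geq0$ and $i+m$ even, call $(i,m)$ {\it good} if trap $i$ is $m$-steady and the paths from $v_i$ to $v_{i-1}$ and $v_{i+1}$ are $m$-conducting. Condition on $(o,1)$ and $(v_0,2)$ being open. This event has probability $p^2$, and it makes $v_0$ $0$-lit. The conditioning preserves the independence of the Poisson processes over distinct pairs of a vertex and a slot. So the goodness of $(i,m)$ is independent of that of all points at $\ell^\infty$-distance at least $3$. By Lemma~\ref{Lem4}, each point fails to be good with conditional probability at most $3e^{-R}/p^2$, which tends to $0$.

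By~\cite{LSS}, the good points dominate an independent percolation whose density tends to $1$. At densities close to $1$, with probability at least $1/2$ there are oriented paths of good points, with steps $(\pm1,1)$, from $(0,0)$ to infinitely many points $(0,m)$~\cite{Du}. By (P), $v_0$ then spikes at arbitrarily large times, and each of its spikes activates $o$. So the probability of local survival is at least $cyp^2\geq\exp(-Cs^3e^s)$.
\end{proof}

\begin{proof}[End of the proofs of Theorems~\ref{Thm2} and~\ref{Thm3}]
With $K=\infty$, Proposition~\ref{Prop3} shows that $\Theta_l$ is everywhere positive, and that $\log\log(1/\Theta_l(\g))\leq s+C\log s$ for large $\g$. Together with the bound on $\Theta_g$ from Section~\ref{SEC3}, this proves Theorem~\ref{Thm2}. For Theorem~\ref{Thm3}, take $\g=\Gamma(K)^{1-\eps}$. Then $e^s=(\log K)^{\sqrt{1-\eps}}$, so $b_h\leq K$ for large $K$ by~\eqref{cost}, and Proposition~\ref{Prop3} applies.
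\end{proof}

\paragraph{Application.}
Consider two changes to the dynamics:
\begin{enumerate}[label={(\alph*)}]
\item leakage erases the whole potential of $i$ at the points of $N^\dagger_{i,1}$, and acts at no other time;
\item a spike does not reset the spiking neuron.
\end{enumerate}
Under either change, or both, every active neuron is also active in $\bar\xi_t$, so Section~\ref{SEC3} applies. Section~\ref{SEC4} applies too. It uses only that a spike activates all neighbors, that an active neuron $v$ stays active until its next ring or point of $N^\dagger_{v,1}$, and that it spikes at any ring with mark at most $\phi_*$. So Theorems~\ref{Thm1}--\ref{Thm3} hold for these variants. Change (a) gives the dynamics of Ferrari et al.~\cite{FGGL}.

With both changes and $\phi(k)=\1\{k\geq1\}$, each active vertex activates all its neighbors at rate $1$ and becomes inactive at rate $\g$. This is the process called SIS-$\mathcal A$ in~\cite{CMF}. Reading its graphical representation backwards in time gives the threshold-one contact process, in which a healthy vertex with at least one infected neighbor becomes infected at rate $1$, and infected vertices recover at rate $\g$. By additive duality~\cite{H}, on a finite graph the two processes have the same law of the extinction time from full occupancy.

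\begin{Cor}
Both parts of Theorem~\ref{Thm1} hold for the threshold-one contact process on $G_n$ with infection rate $1$ and recovery rate $\g_n$, started with all vertices infected.
\end{Cor}

The critical ratio of infection rate to recovery rate on $G_n$ is therefore $\Gamma(n)^{-1+o(1)}$. It tends to $0$, contrary to the prediction of~\cite{CMF} for uncorrelated networks with $\tau>3$.

\appendix
\section{Appendix}

In both lemmas below, each vertex has a size: $a_i$ in $G_n$, and its number of children in $\T$. A vertex is placed in $V_j$ if $j\geq1$ is the least integer such that its size is at most $\exp(\al^j)$. Note that $\exp(\al^J)\geq N$.

\begin{Lem}\label{LemA1}
The graph $G_n$ is $n$-layered with probability tending to $1$.
\end{Lem}

\begin{proof}
Since $\al>1$, comparison with integrals gives, for large $n$ and all $j\geq1$,
\begin{align}\label{weights}
\max_ia_i\leq\sqrt n,\qquad\sum_ia_i^2\leq\nu n,\qquad\sum_{i\in V_j}a_i\leq Cn\exp(-\al^j).
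\end{align}
The degree of $i$ has mean at most $Ca_i$. So (L1) fails with probability at most $ne^{-\Lambda}$, by the Chernoff bound.

Fix $j$, $u\in U_j$ and $r\geq1$, and let $Z$ be the number of paths counted in (L2). Let $O\subset U_j$ contain $u$, and condition on the presence of any set of edges inside $O$. We claim that the conditional mean of $Z$ is at most $C(|O|+\nu)^r$.

To see this, first choose which positions of the path lie in $O$, and which vertices occupy them. The other positions form runs, whose edges are not affected by the conditioning. By~\eqref{weights}, summing over a run of $k$ vertices between $x,x'\in O$ gives at most $a_xa_{x'}\nu^k/n\leq\nu^k$. A final run of $k$ vertices after $x\in O$ ends in $V_j$, so it gives at most $a_x\nu^{k-1}C\exp(-\al^j)\leq C\nu^k$. The claim now follows from the binomial theorem.

With $O=\{u\}$, we get $\E Z\leq C(1+\nu)^r$. For an integer $q\geq1$, expand $Z^q$ as a sum over $q$ paths, and apply the claim to each path given the previous ones. This gives
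\[
\E Z^q\leq\left(C(qr+\nu)^r\right)^q.
\]
Now use Markov's inequality, with the first moment if $r>\log n$, and with $q=\lceil\log n\rceil$ otherwise. In both cases $\p(Z>\Lambda^r)\leq(C/\log n)^{\log n}=o(n^{-3})$. A union bound over $u$, $j\leq J$ and $r\leq n$ completes the proof.
\end{proof}

\begin{Lem}\label{LemA2}
Assume~\eqref{tail}, and let $d=\lfloor\log N/(2\log\mu)\rfloor$. For large $N$, with probability at least $1-CN^{-1/2}$, the tree $\T_d$ has at most $N$ vertices and is $N$-layered.
\end{Lem}

\begin{proof}
Since $\E|\T_{d+1}|\leq C\sqrt N$, we have $|\T_{d+1}|\leq N$ with probability at least $1-CN^{-1/2}$. On this event, $V_1,\dots,V_J$ cover $\T_d$ and (L1) holds.

Fix $j$. Let $Y_k$ be the number of descending paths of length $k$ from the root that stay in $U_j$ and end in $V_j$. For $0<x\leq1$, put $g_k=\E e^{xY_k}-1$. By~\eqref{tail}, $g_0\leq C_0x\exp(-\al^j)$ for some constant $C_0\geq1$. As long as $g_k\leq\exp(-\al^j)$, we have
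\[
g_{k+1}=\E\left[(1+g_k)^D-1;\ D\leq\exp(\al^j)\right]\leq2\mu g_k.
\]
Given $r$, the choice $x=(2\mu)^{-r}/C_0$ therefore gives $g_r\leq1$. Hence
\[
\p\left(Y_r>(2\mu)^r(\log N)^2\right)\leq2\exp\left(-(\log N)^2/C_0\right).
\]
Take a union bound over $j\leq J$, $r\leq d$ and the subtrees rooted at the vertices of $\T_d$. Outside an event of probability $o(1/N)$, all these counts are at most $(2\mu)^r(\log N)^2$.

A path in $\T_d$ first climbs to an ancestor of its starting point and then descends. So the number of paths counted in (L2) is at most $(r+1)(2\mu)^r(\log N)^2\leq\Lambda^r$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Andre} M. Andr\'e. A result of metastability for an infinite system of spiking neurons. {\it J. Stat. Phys.} 177 (2019).

\bibitem{BNNS} S. Bhamidi, D. Nam, O. Nguyen and A. Sly. Survival and extinction of epidemics on random graphs with general degrees. {\it Ann. Probab.} 49 (2021).

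\bibitem{CD} S. Chatterjee and R. Durrett. Contact processes on random graphs with power law degree distributions have critical value 0. {\it Ann. Probab.} 37 (2009).

\bibitem{CL} F. Chung and L. Lu. Connected components in random graphs with given expected degree sequences. {\it Ann. Comb.} 6 (2002).

\bibitem{CMF} W. Cota, A. S. Mata and S. C. Ferreira. Robustness and fragility of the susceptible-infected-susceptible epidemic models on complex networks. {\it Phys. Rev. E} 98 (2018). arXiv:1804.08422.

\bibitem{Du} R. Durrett. Oriented percolation in two dimensions. {\it Ann. Probab.} 12 (1984).

\bibitem{FGGL} P. A. Ferrari, A. Galves, I. Grigorescu and E. L\"ocherbach. Phase transition for infinite systems of spiking neurons. {\it J. Stat. Phys.} 172 (2018).

\bibitem{GL} A. Galves and E. L\"ocherbach. Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets. {\it J. Stat. Phys.} 151 (2013).

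\bibitem{H} T. E. Harris. Additive set-valued Markov processes and graphical methods. {\it Ann. Probab.} 6 (1978).

\bibitem{HDM} Z. He, S. Dhara and D. Mukherjee. Waning immunity fails to restore a positive epidemic threshold on power-law networks. arXiv:2604.24684 (2026).

\bibitem{HD} X. Huang and R. Durrett. The contact process on random graphs and Galton--Watson trees. {\it ALEA} 17 (2020).

\bibitem{LN} P. Lam and O. Nguyen. Supercriticality of the SIRS on random networks. arXiv:2604.28150 (2026).

\bibitem{LP} G. Last and M. Penrose. {\it Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LSS} T. M. Liggett, R. H. Schonmann and A. M. Stacey. Domination by product measures. {\it Ann. Probab.} 25 (1997).

\bibitem{MVY} T. Mountford, D. Valesin and Q. Yao. Metastable densities for the contact process on power law random graphs. {\it Electron. J. Probab.} 18 (2013).

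\bibitem{N} A. M. B. Nascimento. Multiple phase transitions for an infinite system of spiking neurons. arXiv:2102.03416 (2021).

\bibitem{RW} O. Riordan and N. Wormald. The diameter of sparse random graphs. {\it Combin. Probab. Comput.} 19 (2010).

\bibitem{RNA} C. Romaro, F. A. Najman and M. Andr\'e. A numerical study of the time of extinction in a class of systems of spiking neurons. arXiv:1911.02609 (2019).

\end{thebibliography}

\end{document}
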